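\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\DeclareMathOperator{\Var}{Var}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\Hone}{H_0^{wb,1}}
\newcommand{\Htwo}{H_0^{wb,2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{procedure}{Procedure}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{hypothesis}{Hypothesis}[section]

\title{A Short Proof of Weak-Null Validity for Randomization Tests in Two-Sided Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments in two-sided markets randomize buyers and sellers independently. Liu, Shaikh and Toulis showed that a test which permutes buyer labels is asymptotically valid for the weak null of zero average spillover, provided its statistic is studentized with a two-way variance estimator. We give a short proof of this theorem from the variance formula for a sample mean and Lyapunov's central limit theorem. One mean-square bound controls both the numerator and the denominator of the statistic, and the randomization distribution is a special case of the sampling distribution. The proof needs fewer assumptions and also yields the companion theorem on Neyman-style studentization. It covers one-sided tests at all levels below $1/2$ and two-sided tests at all levels. An example shows that the one-sided statement is false at every other level.
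\end{abstract}

\section{Introduction}

On a platform that matches buyers with sellers, an intervention on one transaction can change other transactions of the same buyer or seller. Multiple randomization designs measure such spillovers by randomizing the two sides independently \citep{johari,bajari,masoero}. The resulting outcomes are dependent along both the rows and the columns of the buyer--seller array.

\citet{lst}, henceforth LST, develop randomization tests for these designs. Their test for buyer spillovers keeps the control sellers fixed and permutes the buyer labels. It is exact under the sharp null by the standard conditioning argument. Their main technical result, Theorem~4.2, concerns the weak null that the spillover averages to zero over the market: the test remains asymptotically valid if a seller-side term is added to the Neyman variance estimator. Their Theorem~4.1 shows that without this term the test is valid under a seller-specific null, but can fail under the market-wide one. The proofs condition on the seller assignment, which makes the buyer-level population random. They therefore need a conditional central limit theorem, stability results for several random variances, and an argument for asymptotic independence. The randomization distribution is then analyzed separately.

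In this paper, we prove both theorems at once from two observations. The first is that estimated row and column means can be defined for \emph{all} rows and columns, observed or not, and have mean squared error $O(1/I)$, where $I$ is the number of buyers. This bound reduces the numerator of the statistic to two exactly independent sample means of nonrandom vectors. Because a standard deviation is a seminorm, the same bound handles all three terms of the denominator. The second observation is that permuting buyer labels is itself a two-sided experiment, on a market with no treatment effect in which every seller is a control. A limit theorem that allows this case gives the randomization distribution with no further probabilistic calculation.

The ingredients have a long history. The reduction of the numerator is an instance of the decomposition of \citet{hoeffding}, used for cross-classified samples by \citet{juillard}. The closest recent work is \citet{tian}, who combine that decomposition with a stratified permutation central limit theorem to justify Wald inference in two-sided experiments. Their first-order theory uses a different variance estimator and requires a nondegenerate sampling covariance, which we do not assume. Other central limit theorems for these designs are due to \citet{masoero} and, by Stein's method, \citet{sudijono}. In one-population experiments, reading the randomization distribution as the sampling distribution of an imputed population is the approach of \citet{dingdasgupta}, \citet{wuding} and \citet{zhaoding}; see \citet{chung} for studentization with independent samples. We obtain normality of a sample mean from the coupling of \citet{hajek}, which we reproduce. Our contribution is the shorter route through these ideas, and none of the results just cited is assumed.

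Section~\ref{sec:setup} fixes notation. Section~\ref{sec:weak} states the results and gives two examples, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:details} contains details for the discussion. The complete proof is in Appendix~\ref{app:proofs}.

\section{Setup and Notation}\label{sec:setup}

For $x\in\mathbb R^n$ and $A\subseteq[n]=\{1,\dots,n\}$, write
\[
m_A(x)=\frac1{|A|}\sum_{l\in A}x_l,
\qquad
s_A^2(x)=\frac1{|A|-1}\sum_{l\in A}\{x_l-m_A(x)\}^2,
\]
and omit the subscript when $A=[n]$. For a vector or a matrix, $\|x\|_2^2$ and $\|x\|_4^4$ denote the \emph{averages} of the squares and of the fourth powers of its entries. A simple random sample is a uniformly distributed subset of a given size. Throughout, $Z$ is standard normal with distribution function $\Phi$, and $z_a=\Phi^{-1}(a)$.

\begin{definition}[Two-Sided Complete Randomization]\label{def:design}
There are $I$ buyers and $J$ sellers. The treated buyers form a simple random sample $A_1\subseteq[I]$ of size $I_1$, whose complement $A_0$ has size $I_0$. The control sellers form an independent simple random sample $C\subseteq[J]$ of size $J_0$. We require $I_0,I_1,J_0\ge2$ and allow $J_0=J$.
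\end{definition}

As in LST, we assume local interference. Under this design it means that pair $(i,j)$ has four fixed potential outcomes $Y_{ij}(z,z')$, indexed by the treatment $z$ of the buyer and $z'$ of the seller. Only the two matrices $y^z=[Y_{ij}(z,0)]$, $z\in\{0,1\}$, matter for buyer spillovers. We observe $Y^{obs}_{ij}=y^z_{ij}$ when $i\in A_z$ and $j\in C$. We call $(y^0,y^1)$, together with the sample sizes, a \emph{market}.

Define the buyer-level means, the seller-level effects, and their estimates by
\begin{equation}\label{eq:margins}
\begin{aligned}
r^z_i&=m(y^z_{i\cdot}), &\qquad d_j&=m(y^1_{\cdot j})-m(y^0_{\cdot j}),\\
\hat r^z_i&=m_C(y^z_{i\cdot}), & \hat d_j&=m_{A_1}(y^1_{\cdot j})-m_{A_0}(y^0_{\cdot j}).
\end{aligned}
\end{equation}
These are defined for every $i\in[I]$ and $j\in[J]$, although $\hat r^z_i$ is observed only for $i\in A_z$ and $\hat d_j$ only for $j\in C$. In particular, the vector $\hat d$ is independent of $C$. The two weak nulls of LST are restrictions on $d$, and the second implies the first.

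\begin{hypothesis}[Zero population average spillover]
$\Hone:\ m(d)=0$.
\end{hypothesis}

\begin{hypothesis}[Zero average spillover for each seller]
$\Htwo:\ d_j=0$ for all $j$.
\end{hypothesis}

Limits are taken along a sequence of markets indexed by $N$, an index we usually suppress.

\begin{assumption}[Regularity]\label{ass:regular}
We have $I\to\infty$, and for some constant $K$ every market in the sequence is \emph{$K$-regular}, meaning that
\begin{enumerate}
\item[(i)] $I\le K\min(I_0,I_1,J_0)$ and $J\le KJ_0$;
\item[(ii)] $\|y^0\|_4^4+\|y^1\|_4^4\le K$;
\item[(iii)] $s^2(r^0)+s^2(r^1)\ge 1/K$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:assumptions}
The conditions of LST imply Assumption~\ref{ass:regular} for all large $N$; see Appendix~\ref{app:assumptions}. We do not require any ratio or variance to converge. We also allow $I/J\to0$, and one of the two variances in (iii) may vanish.
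\end{remark}

\section{Randomization Tests for the Weak Nulls}\label{sec:weak}

\subsection{Testing procedure and main theorem}

A nonrandom weight $\gamma\in[0,1/J_0]$ lets us treat both studentizations together.

\begin{procedure}[Studentized Test for Buyer Spillovers]\label{proc}
Given $\gamma$, proceed as follows.
\begin{enumerate}
\item From the observed outcomes compute $t=T/\sqrt V$, with $t=0$ if $V=0$, where
\[
T=m_C(\hat d),
\qquad
V=\frac{s^2_{A_1}(\hat r^1)}{I_1}+\frac{s^2_{A_0}(\hat r^0)}{I_0}+\gamma\, s_C^2(\hat d).
\]
\item Holding $C$ and the observed outcomes fixed, permute the buyer labels uniformly at random and recompute the statistic. Call the result $t^*$, and write $P^*$ for probability given the data.
\item Report the $p$-value $p=P^*(t^*\ge t)$, or $p^{\pm}=P^*(|t^*|\ge|t|)$ for a two-sided alternative.
\end{enumerate}
\end{procedure}

With $\gamma=0$, $t$ is the Neyman-style statistic $T^{WB}$ of LST. With $\gamma=1/J_0-1/J$, it is their two-way statistic $T^{WB,TW}$. Under the sharp null $y^0=y^1$, given $C$, the statistic $t$ is a draw from the law of $t^*$, so both $p$-values are valid in finite samples. The next theorem treats the weak nulls.

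\begin{theorem}\label{thm:main}
Consider Procedure~\ref{proc} under two-sided complete randomization, local interference and Assumption~\ref{ass:regular}.
\begin{enumerate}
\item[(a)] If $\gamma=1/J_0-1/J$ and $\Hone$ holds, then
\begin{align*}
\limsup_{N\to\infty}P(p\le\alpha)&\le\alpha\quad\text{for all }\alpha\in(0,1/2),\\
\limsup_{N\to\infty}P(p^\pm\le\alpha)&\le\alpha\quad\text{for all }\alpha\in(0,1).
\end{align*}
\item[(b)] The same bounds hold if $\gamma=0$ and $\Htwo$ holds.
\item[(c)] Both bounds can fail if $\gamma=0$ and only $\Hone$ holds.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the statements in LST]\label{rem:levels}
Part (a) is Theorem~4.2 of LST, and parts (b) and (c) are their Theorem~4.1, with $p^\pm$ added and two corrections. We write $\limsup$ because the hypotheses do not force a limit to exist. Also, LST state the bound on $p$ for all $\alpha\in(0,1)$, but Example~\ref{ex:level} shows that it is false for every $\alpha\ge1/2$. Thus Theorem~\ref{thm:main} covers every level at which their statements are true. The need for care with one-sided tests at large levels is familiar from other designs \citep{fogarty,wuding}.
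\end{remark}

\subsection{Sampling and randomization distributions}

Let $v=s^2(r^1)/I_1+s^2(r^0)/I_0+\gamma s^2(d)$ be the population version of $V$. Put $u=r^1+(I_1/I_0)r^0$ and
\begin{equation}\label{eq:sigma}
\sigma_N^2=\frac1v\left\{\Big(\frac1{I_1}-\frac1I\Big)s^2(u)+\Big(\frac1{J_0}-\frac1J\Big)s^2(d)\right\}.
\end{equation}
Expanding the squares on both sides gives Neyman's variance identity,
\begin{equation}\label{eq:neyman}
\Big(\frac1{I_1}-\frac1I\Big)s^2(u)=\frac{s^2(r^1)}{I_1}+\frac{s^2(r^0)}{I_0}-\frac{s^2(r^1-r^0)}{I}.
\end{equation}
Hence $\sigma_N\le1$ whenever $\gamma=1/J_0-1/J$ or $d=0$. Theorem~\ref{thm:main} follows from this inequality and two propositions, the second of which is a consequence of the first. Both hold for any sequence of weights $\gamma\in[0,1/J_0]$.

\begin{proposition}[Sampling distribution]\label{prop:sampling}
Under Assumption~\ref{ass:regular} and $\Hone$, if $\sigma_N\to\sigma\in[0,\infty)$, then $t\Rightarrow\sigma Z$.
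\end{proposition}

\begin{proposition}[Randomization distribution]\label{prop:randomization}
Under Assumption~\ref{ass:regular}, $p=\Phi(-t)+o_p(1)$ and $p^\pm=2\Phi(-|t|)+o_p(1)$.
\end{proposition}

\begin{remark}[Comparison with the proof in LST]
The decomposition \eqref{eq:linear} below has independent terms built from nonrandom vectors. It removes the conditional central limit theorem of LST (their Lemma~B.2) and the variance-ratio and characteristic-function arguments (their Lemma~B.3, Steps 3 and 4). One seminorm inequality replaces their two consistency proofs (Step~1 of that lemma, and Step~2(b) in the proof of their Theorem~4.2). A second use of Proposition~\ref{prop:sampling} replaces Step~1 of the latter proof, which quotes a studentized permutation limit theorem and computes permutation rates for both variance terms.
\end{remark}

\subsection{Two examples}

Both examples satisfy all the conditions of LST, and hence Assumption~\ref{ass:regular}.

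\begin{example}[Neyman-style studentization can over-reject]\label{ex:neyman}
Let $I=J$ be even, $I_1=J_0=I/2$, and
\[
y^0_{ij}=(-1)^i,\qquad y^1_{ij}=(-1)^i+2(-1)^j.
\]
Then $r^0_i=r^1_i=(-1)^i$ and $d_j=2(-1)^j$, so $\Hone$ holds. For $\gamma=0$, both terms in braces in \eqref{eq:sigma} equal $4/(I-1)=v$, so $\sigma_N^2=2$. By the two propositions,
\[
P(p\le\alpha)\to\Phi(-z_{1-\alpha}/\sqrt2),
\qquad
P(p^\pm\le\alpha)\to2\Phi(-z_{1-\alpha/2}/\sqrt2).
\]
The first limit exceeds $\alpha$ for $\alpha\in(0,1/2)$, and the second for $\alpha\in(0,1)$.
\end{example}

\begin{example}[One-sided levels $\alpha\ge1/2$ must be excluded]\label{ex:level}
Let $I=J$ be a multiple of four, $I_1=I/4$, $J_0=I/2$, and
\[
y^0_{ij}=3(-1)^i,\qquad y^1_{ij}=-(-1)^i+b_i,\qquad b_i=I^{1/4}\big(I^{-1}-\mathbf 1\{i=1\}\big).
\]
Fourth moments are bounded, $s^2(r^0)\to9$ and $s^2(r^1)\to1$. Since $d=0$, both nulls hold. Here $u=b$ and $s^2(b)=I^{-1/2}$, so $\sigma_N\to0$ for every choice of $\gamma$. The two propositions give $p\pto1/2$, and thus $P(p\le\alpha)\to1$ for every $\alpha>1/2$. At the endpoint, Appendix~\ref{app:endpoint} shows that $\liminf P(p\le1/2)\ge3/4$.
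\end{example}

\section{Conclusion}\label{sec:conclusion}

The weak-null validity of the two-way studentized test follows from one limit theorem, applied first to the true market and then to the imputed one. Since the sequence of markets is arbitrary, the size bounds hold uniformly over $K$-regular markets that satisfy the null. The argument uses variation between buyers, as in Assumption~\ref{ass:regular}(iii), to make the buyer--seller interaction negligible. Like the theorems of LST, it does not cover markets in which that interaction dominates.

\appendix

\section{Further Details}\label{app:details}

\subsection{Details for Remark~\ref{rem:assumptions}}\label{app:assumptions}

LST assume that $I_1/I$ and $J_0/J$ have limits in $(0,1)$ and that $I/J$ has a finite positive limit. This gives Assumption~\ref{ass:regular}(i). Their Assumption~B.1 is equivalent to (ii). Their Assumption~B.3 requires $s^2(r^0)$ and $s^2(r^1)$ to have positive limits, which gives (iii).

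Their other two conditions follow from (i) and (ii), so our examples satisfy them too. Assumption~B.2 bounds $I^{-1}\sum_is^2(y^z_{i\cdot})$, which is at most $2\|y^z\|_2^2$. Assumption~B.4 asks for uniform integrability of the squared entries of $d$ and $\hat r^z$. This holds because $\|d\|_4\le\|y^0\|_4+\|y^1\|_4$ and $\|\hat r^z\|_4^4\le(J/J_0)\|y^z\|_4^4$.

\subsection{Details for Example~\ref{ex:level} at level one half}\label{app:endpoint}

Here, and nowhere else, we use the Berry--Esseen bound of \citet{hoglund} in the following form. Let $A$ be a simple random sample of size $qn$ from $[n]$, with $0<q<1$. Let $x\ne0$ satisfy $m(x)=0$, and put $\rho^2=nq(1-q)\|x\|_2^2$. Then the distribution function of $\rho^{-1}\sum_{l\in A}x_l$ differs from $\Phi$ by at most an absolute constant times $\max_l|x_l|/\rho$.

The outcomes in the example do not depend on $j$, so the seller term of $V$ is zero under every labeling. With probability $3/4$, buyer~1 is a control, and then $T=m_{A_1}(b)=I^{-3/4}$. On this event the observed outcomes take the values $\pm3$ and $\pm1+I^{-3/4}$, each for at most $I/2$ buyers. In any set of $3I/4$ buyers, each outcome therefore differs by at least one from at least $I/4$ others, so the sample variance is at least $1/6$. It follows that $IV$ lies between two positive constants under every labeling.

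Consequently $t^*\ge t$ implies $\sqrt I\,T^*\ge cI^{-1/4}$ for a constant $c>0$, where $T^*$ is the permuted numerator. Now $T^*=(4/3)\,m_{A}(x)$, where $A$ is the permuted treatment group and $x$ is the centered vector of observed outcomes. This vector has bounded entries, and $\|x\|_2$ is bounded away from zero. H\"oglund's bound gives, for a constant $c'>0$ and uniformly on the event,
\[
p\le\Phi(-c'I^{-1/4})+O(I^{-1/2}),
\]
which is less than $1/2$ for large $I$.

\section{Proof of Main Results}\label{app:proofs}

\subsection{Simple random sampling}

If $A$ is a simple random sample of size $k\ge1$ from $[n]$ and $x\in\mathbb R^n$ is nonrandom, the variance formula for a sample mean reads
\begin{equation}\label{eq:srs}
E\{m_A(x)-m(x)\}^2=\Big(\frac1k-\frac1n\Big)s^2(x)\le\frac{\|x\|_2^2}{k}.
\end{equation}

\begin{lemma}\label{lem:srs}
In this setting, suppose that $I\to\infty$, $I+n=O(k)$ and $\|x\|_4=O(1)$.
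\begin{enumerate}
\item[(a)] If $\hat x$ is any random vector with $\|\hat x-x\|_2\pto0$, then $s_A^2(\hat x)-s^2(x)\pto0$.
\item[(b)] If $I\Var\{m_A(x)\}\to\omega^2\in[0,\infty)$, then $\sqrt I\{m_A(x)-m(x)\}\Rightarrow\omega Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Applying \eqref{eq:srs} to $x$ and to its entrywise square $x^2$ gives
\[
s_A^2(x)=\frac k{k-1}\{m_A(x^2)-m_A(x)^2\}=s^2(x)+o_p(1),
\]
where $s^2(x)$ is bounded. Since $s_A$ is a seminorm,
\[
|s_A(\hat x)-s_A(x)|\le s_A(\hat x-x)\le\sqrt{n/(k-1)}\,\|\hat x-x\|_2\pto0 .
\]

(b) We follow \citet{hajek}. Center $x$ so that $m(x)=0$, and put $q=k/n$. Take independent uniform variables $U_1,\dots,U_n$ on $[0,1]$. Let $A$ index the $k$ smallest, and let $A'=\{l:U_l\le q\}$. One of these sets contains the other. By symmetry, given $|A'|$, their difference is a simple random sample of size $h=\big||A'|-k\big|$. Since $|A'|$ is binomial with mean $k$, \eqref{eq:srs} yields
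\[
E\Big(\sum_{l\in A}x_l-\sum_{l\in A'}x_l\Big)^2\le E(h)\,\|x\|_2^2\le\sqrt k\,\|x\|_2^2 .
\]
As $Ik^{-3/2}\to0$, it follows that
\[
\sqrt I\,m_A(x)=\sum_{l=1}^n\frac{\sqrt I}{k}\big(\mathbf 1\{U_l\le q\}-q\big)x_l+o_p(1).
\]
The summands are independent with mean zero. Their variances add up to $(1-1/n)\,I\Var\{m_A(x)\}\to\omega^2$, and their fourth moments add up to at most $I^2k^{-3}\|x\|_4^4\to0$. Apply Lyapunov's theorem if $\omega^2>0$, and Chebyshev's inequality otherwise.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sampling}}

By Jensen's inequality and Assumption~\ref{ass:regular}, the vectors $r^0,r^1,u,d$ are bounded in $\|\cdot\|_4$. By Assumption~\ref{ass:regular}(i), Lemma~\ref{lem:srs} applies to each of the samples $A_0$, $A_1$ and $C$. Applying \eqref{eq:srs} to each row and each column in \eqref{eq:margins}, and averaging, we obtain
\begin{equation}\label{eq:key}
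E\|\hat r^z-r^z\|_2^2\le\frac{\|y^z\|_2^2}{J_0}=O(1/I),
\qquad
E\|\hat d-d\|_2^2\le2\sum_{z=0}^1\frac{\|y^z\|_2^2}{I_z}=O(1/I).
\end{equation}

\paragraph{Step 1: Denominator.}
By \eqref{eq:key} and Lemma~\ref{lem:srs}(a), whether or not the null holds,
\begin{equation}\label{eq:consistent}
s^2_{A_z}(\hat r^z)-s^2(r^z)\pto0\quad(z=0,1),
\qquad
s_C^2(\hat d)-s^2(d)\pto0 .
\end{equation}
The factors $I/I_z$ and $I\gamma$ are at most $K$, so $I(V-v)\pto0$. Since $Iv\ge1/K$, we have $V/v\pto1$.

\paragraph{Step 2: Numerator.}
Write $T=m_C(d)+m_C(e)$ with $e=\hat d-d$. The vector $e$ is independent of $C$. So \eqref{eq:srs}, applied given $e$, and then \eqref{eq:key} give
\[
E\{m_C(e)-m(e)\}^2\le E\|e\|_2^2/J_0=O(I^{-2}).
\]
Because $A_0$ is the complement of $A_1$,
\[
m(e)=\{m_{A_1}(r^1)-m(r^1)\}-\{m_{A_0}(r^0)-m(r^0)\}=m_{A_1}(u)-m(u).
\]
Under $\Hone$ we have $m(d)=0$, and therefore
\begin{equation}\label{eq:linear}
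T=\{m_{A_1}(u)-m(u)\}+\{m_C(d)-m(d)\}+O_p(1/I).
\end{equation}

\paragraph{Step 3: Limit.}
The two terms in braces are independent. By \eqref{eq:srs} and \eqref{eq:sigma}, their variances add up to $\sigma_N^2v$. These two variances and $v$, each multiplied by $I$, are bounded, so every subsequence has a further subsequence along which all three converge. Along it, Lemma~\ref{lem:srs}(b), independence, Step~1 and Slutsky's theorem give $t\Rightarrow\sigma Z$. The limit does not depend on the subsequence, which proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:randomization}}

Let $\varepsilon_I$ be the supremum of $|P(t\ge a)-\Phi(-a)|$ over all $a\in\mathbb R$, all $2K^2$-regular markets with $I$ buyers and $y^0=y^1$, and all $\gamma\in[0,1/J_0]$. Such a market has $d=0$ and $r^0=r^1$, so $\Hone$ holds and $\sigma_N=1$ by \eqref{eq:neyman}. Along any sequence of these markets and weights with $I\to\infty$, Proposition~\ref{prop:sampling} gives $t\Rightarrow Z$. The convergence is uniform in $a$ because $\Phi$ is continuous. Choosing a sequence that comes within $1/I$ of the supremum shows that $\varepsilon_I\to0$.

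Given the data, define the \emph{imputed market} as follows. It has the same buyers and the same $I_0,I_1$. Its sellers are the members of $C$, all of whom are controls. Both of its outcome matrices equal $y^*=[Y^{obs}_{ij}]_{i\in[I],\,j\in C}$. The law of $t^*$ under $P^*$ is exactly the law of $t$ in this market, with the same weight $\gamma$.

We check that the imputed market is $2K^2$-regular with probability tending to one. Condition (i) is inherited. Each entry of $y^*$ is the corresponding entry of $y^0$ or $y^1$, so $2\|y^*\|_4^4\le2(J/J_0)K\le2K^2$, which is (ii). The row means of $y^*$ are $r^*_i=\hat r_i^z$ for $i\in A_z$. A total sum of squares is at least the within-group sum of squares, so
\[
2s^2(r^*)\ge2\sum_{z=0}^1\frac{I_z-1}{I-1}\,s^2_{A_z}(\hat r^z)\ge\frac1K\sum_{z=0}^1s^2_{A_z}(\hat r^z)\ge\frac1{K^2}+o_p(1),
\]
where the last step uses \eqref{eq:consistent}. This gives (iii) with probability tending to one.

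On that event, $\sup_a|P^*(t^*\ge a)-\Phi(-a)|\le\varepsilon_I$. Hence $|p-\Phi(-t)|\le\varepsilon_I$ and $|p^\pm-2\Phi(-|t|)|\le2\varepsilon_I$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

In cases (a) and (b), $\Hone$ holds, and \eqref{eq:sigma} and \eqref{eq:neyman} give
\[
\sigma_N^2=1-\frac{s^2(r^1-r^0)}{Iv}\le1 .
\]
Pass to a subsequence that attains the $\limsup$ in question and along which $\sigma_N\to\sigma\in[0,1]$. By Propositions~\ref{prop:sampling} and~\ref{prop:randomization}, $p\Rightarrow\Phi(-\sigma Z)$ and $p^\pm\Rightarrow2\Phi(-\sigma|Z|)$. The portmanteau theorem for the closed set $[0,\alpha]$ gives
\begin{align*}
\limsup P(p\le\alpha)&\le P(\sigma Z\ge z_{1-\alpha})\le\alpha &&(0<\alpha<1/2),\\
\limsup P(p^\pm\le\alpha)&\le P(\sigma|Z|\ge z_{1-\alpha/2})\le\alpha &&(0<\alpha<1).
\end{align*}
The final inequalities hold because $\sigma\le1$ and the quantiles are positive. Part (c) is Example~\ref{ex:neyman}. \qed

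\end{document}
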